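\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hl}{\hat{\lambda}}

\title{Eigenvalue concentration for random graphs\\ by expanding a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cape, Tang, and Priebe comparing the eigenvalues of a random adjacency matrix in an interval with those of its expectation. The linear algebra consists of one dimension count and the expansion of one square, which together give both the upper and the lower bound. The resulting bounds are at least as strong as the original ones, with the same exceptional probabilities, and they extend to singular values under general random noise. We also make explicit two conventions that the original statement needs in order to be true.
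\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Overview}
Spectral methods for networks treat the eigenvalues of an observed adjacency matrix $A$ as estimates of the eigenvalues of its expectation $P$. Weyl's inequality bounds the error of every such estimate by the spectral norm of $E:=A-P$. For a group of eigenvalues that is separated from the rest of the spectrum, the error is typically much smaller. Cape, Tang, and Priebe \cite[Theorem 3.3]{CTP} proved explicit bounds of this kind. Their theorem allows the group to lie in the interior of the spectrum and to contain repeated eigenvalues, and it does not restrict the rank of $P$.

The proof in \cite{CTP} applies two lemmas of Kato \cite{Kato} to a linear combination of eigenvectors of $P$. This produces a quotient of quadratic forms in the unknown coefficients. The off-diagonal parts of the numerator and denominator are estimated separately, and the coefficients are then eliminated by a further argument quoted from \cite{Kato}. A second computation gives the lower bound.

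In this paper we show that no quotient is needed. Let $W$ be spanned by a few eigenvectors of $P$, let $w\in W$, and let $c\in\R$. Then
\begin{equation}
\label{eq:square}
\|(A-c)w\|^2=\|(P-c)w\|^2+2\langle Ew,(P-c)w\rangle+\|Ew\|^2 .
\end{equation}
Both $w$ and $(P-c)w$ lie in $W$, so the middle term involves only the restriction to $W$ of the bilinear form of $E$, which is small. If $c$ is the midpoint of an interval containing fewer than $\dim W$ eigenvalues of $A$, then some unit vector $w\in W$ makes the left side at least the square of the half-length of the interval. The theorem follows by choosing an interval that has the eigenvalue to be estimated as an endpoint. The only outside tools are the spectral theorem and the inequalities of Cauchy--Schwarz and Hoeffding.

\subsection{Inhomogeneous random graphs and eigenvalue enclosures}
For graphs with independent edges, uniform eigenvalue estimates follow from bounds on $\|E\|_2$ such as that of Lu and Peng \cite{LP}. Finer estimates were obtained by O'Rourke, Vu, and Wang \cite{OVW} for signal matrices of low rank. Eldridge, Belkin, and Wang \cite{EBW} used the min--max principle to prove bounds of the same shape as ours, namely a restricted noise term plus $\|E\|_2^2$ divided by a gap. They control the noise on the span of all eigenvectors out to one end of the spectrum, and their upper bound assumes a gap of about $2\|E\|_2$. The theorem of \cite{CTP} requires neither. Quadratic bounds for block matrices, such as those of Li and Li \cite{LL}, are also related, but they use the spectrum of a complementary block of $A$.

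Locating eigenvalues by means of $\|(A-c)w\|$ is a classical idea. For one vector it goes back to Weinstein \cite{Wei}. It underlies the enclosure method of Davies and Plum \cite{DP}, and the version with multiplicities that we use appears in Barrenechea, Boulton, and Boussa\"id \cite[Section 2]{BBB}. These authors also show that the method is equivalent to Lehmann's optimal intervals \cite{Leh}. In particular, our deterministic bounds could be reached from Kahan's formulation of Lehmann's theorem (see \cite[Section 3]{Bea}) by estimating the Ritz values and the residual matrix of $A$ on $W$, and we claim no new enclosure principle. The choice of test vector and the union bound are taken from \cite{CTP}, where the former is adapted from \cite{Kato}. Our contribution is the observation that \eqref{eq:square} leads from that test vector directly to the theorem, without Rayleigh quotients, Ritz values, or any optimization.

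\subsection{Organization}
Section~\ref{sec:setup} fixes notation and states the deterministic lemma. Section~\ref{sec:results} states the main theorem and its versions for singular values, followed by an example concerning its formulation. Section~\ref{sec:app} gives a brief application. The proofs of the lemma, proposition, and theorems are in Section~\ref{sec:appendix}, where Sections~\ref{sec:pflemma}--\ref{sec:pfmain} contain the entire proof of the main theorem.

\section{Setup and notation}
\label{sec:setup}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_2$ for the spectral norm. A scalar subtracted from a matrix stands for that multiple of the identity. Eigenvalues and singular values are counted with multiplicity.

In the \emph{inhomogeneous Erd\H{o}s--R\'enyi model} (IERM), a symmetric matrix $P\in[0,1]^{n\times n}$ is given, and $A$ is symmetric with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$. Put $E:=A-P$. Fix $0\le\alpha<\beta\le\infty$, and let
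\[
\lambda_1\le\dots\le\lambda_d
\]
be the eigenvalues of $P$ in $(\alpha,\beta)$, with fixed orthonormal eigenvectors $w_1,\dots,w_d$. Let $\cH$ be the event that $A$ has exactly $d$ eigenvalues in $(\alpha,\beta)$. On $\cH$ we denote them by $\hl_1\le\dots\le\hl_d$.

A statement \emph{holds on $\cH$ with exceptional probability at most $\varepsilon$} if
\begin{equation}
\label{eq:convention}
\Prob[\cH\text{ occurs and the statement fails}]\le\varepsilon .
\end{equation}
Such a statement holds with probability at least $1-\varepsilon-\Prob[\cH^c]$, and with conditional probability at least $1-\varepsilon/\Prob[\cH]$ given $\cH$.

The following deterministic lemma takes the place of the Kato--Temple inequality.

\begin{lemma}
\label{lem:main}
Let $P$ and $E$ be any real symmetric matrices of the same size, and let $A=P+E$. Let $\{w_i\}_{i\in I}$ be $m$ orthonormal eigenvectors of $P$ with eigenvalues $\lambda_i$, and suppose that $|\langle Ew_i,w_j\rangle|\le t$ for all $i,j\in I$. If $a<b$ are real and $(a,b)$ contains fewer than $m$ eigenvalues of $A$, then
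\[
(\theta-a)(b-\theta)\le\|E\|_2^2
\]
for at least one of the numbers $\theta=\lambda_i\pm mt$, $i\in I$.
\end{lemma}

\begin{remark}[Hermitian dilation]
\label{rem:dilation}
For a real rectangular matrix $M$, put $\tilde M:=\bigl[\begin{smallmatrix}0&M\\ M^\top&0\end{smallmatrix}\bigr]$. The positive eigenvalues of $\tilde M$ are the positive singular values of $M$, and $\|\tilde M\|_2=\|M\|_2$. Orthonormal left and right singular vectors $u_i,v_i$ give orthonormal eigenvectors $\tilde w_i:=(u_i^\top,v_i^\top)^\top/\sqrt2$; see \cite[Theorem 7.3.3]{HJ}.
\end{remark}

\section{Results}
\label{sec:results}

\subsection{Results for random graphs}
Randomness enters the main theorem only through the following standard estimate. It is also Proposition 3.1 of \cite{CTP}, and we include its proof.

\begin{proposition}
\label{prop:tail}
In the IERM, $\Prob[|\langle Eu,v\rangle|>t]\le2e^{-t^2}$ for all fixed unit vectors $u,v$ and all $t>0$.
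\end{proposition}

\begin{theorem}[IERM eigenvalue bounds, conditional version]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $t>0$, $1\le k\le d$, and $l:=d-k+1$.
\begin{enumerate}
\item[\textup{(i)}] If $\lambda_1-\alpha>kt$, then on $\cH$, with exceptional probability at most $\bigl(k+\binom k2\bigr)2e^{-t^2}$,
\begin{equation}
\label{eq:upper}
\hl_k\le\lambda_k+kt+\frac{\|E\|_2^2}{\lambda_1-\alpha-kt}.
\end{equation}
\item[\textup{(ii)}] If $\beta-\lambda_d>lt$, then on $\cH$, with exceptional probability at most $\bigl(l+\binom l2\bigr)2e^{-t^2}$,
\begin{equation}
\label{eq:lower}
\hl_k\ge\lambda_k-lt-\frac{\|E\|_2^2}{\beta-\lambda_d-lt},
\end{equation}
where the fraction is zero if $\beta=\infty$.
\item[\textup{(iii)}] These bounds hold simultaneously on $\cH$, for all $k$ to which they apply, with exceptional probability at most $\bigl(d+\binom d2\bigr)2e^{-t^2}$.
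\end{enumerate}
The same individual and simultaneous exceptional probabilities apply to the bounds
\begin{align}
\hl_k&\le\lambda_k+t+\zeta^+,
&\zeta^+&:=\frac{k\|E\|_2^2+(3\lambda_k-\alpha+3t)k(k-1)t}{\lambda_1-\alpha-(k(k-1)+1)t},
\label{eq:ctpupper}\\
\hl_k&\ge\lambda_k-t-\zeta^-,
&\zeta^-&:=\frac{l\|E\|_2^2+((\beta-\lambda_k)+(\lambda_d-\lambda_k)+3t)l(l-1)t}{\beta-\lambda_d-(l(l-1)+1)t},
\label{eq:ctplower}
\end{align}
each being asserted when its denominator is positive. For $\beta=\infty$, set $\zeta^-:=l(l-1)t$.
\end{theorem}

\begin{remark}[Relation to the original statement]
\label{rem:reading}
Inequalities \eqref{eq:ctpupper} and \eqref{eq:ctplower}, with these probabilities, are Theorem 3.3 of \cite{CTP}. That theorem uses the smaller event $\cH_0\subseteq\cH$ on which every $\langle Aw_i,w_i\rangle$ also lies in $(\alpha,\beta)$. Since \eqref{eq:convention} passes to subevents, this case is included.

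Two conventions are implicit in \cite{CTP}. First, the proof there needs the denominators to be positive. Second, although the statement speaks of conditioning, the proof uses an unconditional union bound, so it establishes a bound of the form \eqref{eq:convention}. This is also the form applied in \cite[Section 4.2]{CTP}. Example~\ref{ex:conventions} shows that the statement is false if either convention is dropped.
\end{remark}

\begin{remark}
The proof uses $\|E\|_2^2$ only to bound $\|Ew\|^2$ for a unit vector $w$ in the span of $\{w_i\}_{i\in I}$, where $I=\{1,\dots,k\}$ for \eqref{eq:upper} and $I=\{k,\dots,d\}$ for \eqref{eq:lower}. It may therefore be replaced in those bounds by $\sum_{i\in I}\|Ew_i\|^2$. This recovers the refinement in \cite[Remark 3.5]{CTP}.
\end{remark}

When the signal is well separated, the eigenvalue count is correct with high probability. The choice $t_n=\log^\delta n$, $\delta\in(0,1]$, in the next result gives \cite[Theorem 3.7]{CTP}.

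\begin{theorem}[IERM singular value bounds, unconditional version]
\label{thm:uncond}
Fix $d$ and constants $C_1>C_0>0$. In the IERM, let $\sigma_0\le\dots\le\sigma_d$ and $\hat\sigma_0\le\dots\le\hat\sigma_d$ be the $d+1$ largest singular values of $P$ and $A$, respectively. Suppose that $\Delta:=\max_i\sum_jP_{ij}$ satisfies $\Delta=\omega(\log^4n)$, that $\sigma_0\le C_0\Delta$, and that $\sigma_1\ge C_1\Delta$. If $t_n\to\infty$ and $t_n=o(\Delta)$, then with probability $1-o(1)$,
\[
\max_{1\le k\le d}|\hat\sigma_k-\sigma_k|\le d\,t_n+\frac{36}{C_1-C_0}.
\]
\end{theorem}

\subsection{Results for matrix perturbation theory}
Following \cite{OVW}, call a random real matrix $E$ \emph{$(C,c,\gamma)$-concentrated} if $\Prob[|\langle Ev,u\rangle|>t]\le C\exp(-ct^\gamma)$ for all fixed unit vectors $u,v$ and all $t>0$.

\begin{theorem}[Singular value bounds, conditional version]
\label{thm:sv}
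Let $M$ be a fixed real matrix, and let $E$ be a $(C,c,\gamma)$-concentrated matrix of the same shape. Let $\sigma_1\le\dots\le\sigma_d$ be singular values of $M$ lying in $(\alpha,\beta)\subseteq(0,\infty)$. Let $\cH$ be the event that $M+E$ has exactly $d$ singular values $\hat\sigma_1\le\dots\le\hat\sigma_d$ in this interval. Then all conclusions of Theorem~\ref{thm:main} hold with $\sigma_i$, $\hat\sigma_i$, and $2C\exp(-ct^\gamma)$ in place of $\lambda_i$, $\hl_i$, and $2e^{-t^2}$.
\end{theorem}

This contains \cite[Theorem 3.12]{CTP}, which has the larger tail term $2C\exp(-2^{-\gamma}ct^\gamma)$.

\subsection{An illustrative example}
The following example justifies Remark~\ref{rem:reading}. It plays no part in the proofs.

\begin{example}[Both conventions are necessary]
\label{ex:conventions}
Take two vertices $x,y$ and $400$ further vertices. Join each further vertex to $x$ with probability $1$ and to $y$ with probability $1/2$, and allow no other edges. Then $P$, $A$, and $E$ are dilations of $2\times400$ matrices. The only positive eigenvalue of $P$ is $\sqrt{500}\approx22.36$, and $\|E\|_2^2=100$ always. Let $(\alpha,\beta)=(0,1000)$, so that $d=k=l=1$.

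The event $\cH$ occurs exactly when the $2\times400$ block of $A$ has rank one, that is, when $y$ has degree $0$ or $400$. Each case has probability $2^{-400}$. Since $w_1$ may be taken with positive entries, we have $0<\langle Aw_1,w_1\rangle\le402$, and so $\cH_0=\cH$.

For $t=2$, the right side of \eqref{eq:ctplower} exceeds $20.2$, whereas $\hl_1=20$ when $y$ is isolated. The conditional probability of failure given $\cH_0$ is thus at least $1/2$, which exceeds $2e^{-4}$. Hence the probabilities cannot be read as conditional probabilities.

For $t=23$, the denominator of $\zeta^+$ is negative and $\zeta^+<-150$. Then \eqref{eq:ctpupper} fails on all of $\cH_0$, an event of probability $2^{-399}>2e^{-529}$. Hence negative denominators must be excluded.
\end{example}

\section{An application to graph inference}
\label{sec:app}
Consider the null model of \cite[Section 4.2]{CTP}, which has three blocks of size $n/3$ and edge probabilities $p$ within blocks and $q$ between blocks. Fix $0<q<p<1$. The nonzero eigenvalues of $P$ are $\lambda_1=\lambda_2=n(p-q)/3$ and $\lambda_3=n(p+2q)/3$. The test statistic is the third largest eigenvalue of $A$.

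By the bound of Lu and Peng recalled in Section~\ref{sec:pfuncond}, $\|E\|_2\le3\sqrt n$ with probability $1-o(1)$. In that case, for large $n$, Weyl's inequality shows that $\cH$ occurs for $(\alpha,\beta)=(3\sqrt n,\infty)$ and that the statistic is $\hl_1$. For fixed $t>0$, Theorem~\ref{thm:main} gives
\[
-3t\le\hl_1-\frac{n(p-q)}3\le t+\frac{27}{p-q}+o(1)
\]
with probability at least $1-12e^{-t^2}-o(1)$. Rejecting when the statistic falls below $n(p-q)/3-3t$ therefore has asymptotic level at most $12e^{-t^2}$. The bound \eqref{eq:ctplower} would require a margin of $7t$ in place of $3t$.

\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:main}}
\label{sec:pflemma}
\begin{proof}
Write $(a,b)=(c-r,c+r)$, and put $W:=\operatorname{span}\{w_i:i\in I\}$ and $\delta:=\max_{i\in I}|\lambda_i-c|$. Since $\dim W=m$, some unit vector $w\in W$ is orthogonal to all eigenvectors of $A$ with eigenvalue in $(a,b)$. The other eigenvalues of $A$ are at distance at least $r$ from $c$, so $\|(A-c)w\|\ge r$.

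The vector $y:=(P-c)w$ lies in $W$ and has $\|y\|\le\delta$. By Cauchy--Schwarz,
\[
|\langle Ew,y\rangle|\le t\sum_{i\in I}|\langle w,w_i\rangle|\sum_{j\in I}|\langle y,w_j\rangle|\le mt\delta .
\]
Therefore
\[
r^2\le\|y+Ew\|^2\le\delta^2+2mt\delta+\|Ew\|^2\le(\delta+mt)^2+\|E\|_2^2 .
\]
One of the numbers $\theta=\lambda_i\pm mt$ satisfies $|\theta-c|=\delta+mt$, and for this number
$(\theta-a)(b-\theta)=r^2-(\theta-c)^2\le\|E\|_2^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}
\begin{proof}
Hoeffding's inequality \cite{Hoe} states that a sum $S$ of independent centered variables, confined to intervals of lengths $h_s$, satisfies $\Prob[|S|>t]\le2\exp(-2t^2/\sum_sh_s^2)$. Apply it to
\[
\langle Eu,v\rangle=\sum_iE_{ii}u_iv_i+\sum_{i<j}E_{ij}(u_iv_j+u_jv_i).
\]
Each $E_{ij}$ lies in an interval of length one, so $\sum_sh_s^2\le2\sum_{i,j}u_i^2v_j^2=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
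\label{sec:pfmain}
\begin{proof}
For $I\subseteq\{1,\dots,d\}$ of size $m$, let $\cG_I$ be the event that $|\langle Ew_i,w_j\rangle|\le t$ for all $i,j\in I$. By Proposition~\ref{prop:tail} and the symmetry of $E$, it fails with probability at most $\bigl(m+\binom m2\bigr)2e^{-t^2}$.

\smallskip\noindent\emph{Upper bound.}
Work on $\cH\cap\cG_{\{1,\dots,k\}}$. The interval $(\alpha,\hl_k)$ contains fewer than $k$ eigenvalues of $A$. By Lemma~\ref{lem:main},
\[
(\theta-\alpha)(\hl_k-\theta)\le\|E\|_2^2\quad\text{for some }\theta\in[\lambda_1-kt,\ \lambda_k+kt].
\]
Dividing by $\theta-\alpha\ge\lambda_1-\alpha-kt>0$ gives \eqref{eq:upper}.

\smallskip\noindent\emph{Lower bound.}
Work on $\cH\cap\cG_{\{k,\dots,d\}}$. The interval $(\hl_k,\beta)$ contains fewer than $l$ eigenvalues of $A$. If $\beta<\infty$, then by Lemma~\ref{lem:main},
\[
(\theta-\hl_k)(\beta-\theta)\le\|E\|_2^2\quad\text{for some }\theta\in[\lambda_k-lt,\ \lambda_d+lt].
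\]
Dividing by $\beta-\theta\ge\beta-\lambda_d-lt>0$ gives \eqref{eq:lower}. If $\beta=\infty$, apply this to $(\hl_k,b)$ and let $b\to\infty$.

\smallskip
Both arguments apply on $\cH\cap\cG_{\{1,\dots,d\}}$ for every admissible $k$, which proves (iii).

\smallskip\noindent\emph{The original bounds.}
Let $D>0$ be the denominator of $\zeta^+$. Since $k\le k(k-1)+1$, we have $D\le\lambda_1-\alpha-kt$, so (i) applies. Also $D\le3\lambda_k-\alpha+3t$, because $0<\lambda_1\le\lambda_k$. Hence
\[
t+\zeta^+\ge t+k(k-1)t+\frac{k\|E\|_2^2}{D}\ge kt+\frac{\|E\|_2^2}{\lambda_1-\alpha-kt},
\]
and \eqref{eq:upper} implies \eqref{eq:ctpupper}. For $\beta<\infty$, the denominator of $\zeta^-$ is at most $\beta-\lambda_d-lt$ and at most $(\beta-\lambda_k)+(\lambda_d-\lambda_k)+3t$, so the same estimate shows that \eqref{eq:lower} implies \eqref{eq:ctplower}. For $\beta=\infty$, this implication is the inequality $lt\le t+l(l-1)t$.
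\end{proof}

\subsection{Proof of Theorem \ref{thm:sv}}
\begin{proof}
In the notation of Remark~\ref{rem:dilation},
\[
\langle\tilde E\tilde w_i,\tilde w_j\rangle=\tfrac12\bigl(\langle Ev_i,u_j\rangle+\langle Ev_j,u_i\rangle\bigr),
\]
which exceeds $t$ in absolute value with probability at most $2C\exp(-ct^\gamma)$. Section~\ref{sec:pfmain} uses the distribution of the noise only through such a tail bound, and it never uses the absence of further eigenvalues of $P$ from $(\alpha,\beta)$. It therefore applies unchanged to $\tilde M$, $\tilde E$, and $\tilde w_1,\dots,\tilde w_d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uncond}}
\label{sec:pfuncond}
\begin{proof}
As in \cite{CTP}, we use the result of Lu and Peng \cite[Theorem 6 and the proof of Theorem 1]{LP} that in the IERM with $\Delta=\omega(\log^4n)$, one has $\|E\|_2\le(2+o(1))\sqrt\Delta$ with probability $1-o(1)$.

Take $\alpha=(C_0+C_1)\Delta/2$ and $\beta=\infty$. If $\|E\|_2\le3\sqrt\Delta$ and $n$ is large, then Weyl's inequality $|\hat\sigma_i-\sigma_i|\le\|E\|_2$ gives $\hat\sigma_0<\alpha<\hat\sigma_1$. Thus the event $\cH$ of Theorem~\ref{thm:sv} occurs. By Proposition~\ref{prop:tail}, $E$ is $(2,1,2)$-concentrated, so that theorem applies with $t=t_n$ and exceptional probability $o(1)$. For large $n$ we have $\sigma_1-\alpha-dt_n\ge(C_1-C_0)\Delta/4$, and hence, for all $1\le k\le d$,
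\[
-dt_n\le\hat\sigma_k-\sigma_k\le dt_n+\frac{9\Delta}{(C_1-C_0)\Delta/4}=dt_n+\frac{36}{C_1-C_0}.\qedhere
\]
\end{proof}

\end{document}
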